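\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}

\title{Understanding Sharpness Concentration\\ with a Single Lyapunov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with step size $\eta$ often ends at a minimum whose sharpness is barely below the stability threshold $2/\eta$. Zhu, Wang, Wang, Zhou and Ge proved this for a 4-layer scalar network by following the 2-step dynamics through six regions of the plane. In this paper we give a short, self-contained proof on their whole range of step sizes and initializations. We measure the oscillation by the squared derivative of the loss, so that one step of gradient descent is enough to see the dynamics. One Lyapunov inequality then holds along the entire trajectory. The proof locates the limit more precisely and improves the bound on the transient. It also shows that the $\log(1/\eps)$ term in the published convergence time is missing a factor $\eta^{-2}$, and that the corrected term is optimal.
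\end{abstract}

\section{Introduction}

On a quadratic objective, gradient descent (GD) with step size $\eta$ is unstable once the sharpness, the top eigenvalue of the Hessian, exceeds $2/\eta$. \citet{cohen} found that neural networks nevertheless train with sharpness close to this value, in a regime they named the edge of stability (EoS).

\citet{zhu} showed that the objective $\frac14(1-x^2y^2)^2$ already has this behavior. From a large set of initializations, GD converges to a minimum with sharpness within $O(\eta)$ of $2/\eta$ (``sharpness concentration''). From a fixed initialization, the final sharpness follows $2/\eta$ as $\eta$ varies (``sharpness adaptivity''). Their explanation is brief: the iterates are attracted to a parabola and slide to its tip. Their proof takes sixteen lemmas, largely because different terms of the 2-step update dominate in different regions.

Can the proof be as brief as the explanation? We show that in suitable coordinates it needs one region, one algebraic identity and one Lyapunov inequality.

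\subsection{Our Results}

We give a new proof of the main theorem of \citet[Theorem 3.1]{zhu}, with unchanged hypotheses.

\begin{theorem}[Sharpness Concentration, Informal]
For every step size and initialization allowed by \citet{zhu}, GD converges to a global minimum with sharpness in $(\frac2\eta-\frac35\eta,\frac2\eta-\frac25\eta)$. After an explicitly bounded transient, $O(\eta^{-2}\log(1/\eps))$ steps suffice to reach $|xy-1|<\eps$, and this rate is optimal.
\end{theorem}

The original interval is $(\frac2\eta-\frac{20}3\eta,\frac2\eta)$. Our statement is at least as strong as the printed one in every respect but one. The printed time bound has $\log(1/\eps)$ without the factor $\eta^{-2}$, and with an absolute implied constant that bound is false (Section~\ref{sec:rate}).

Two observations shorten the proof. First, the derivative $g=(xy)^3-xy$ changes to exactly $-g$ along a period-two oscillation of one-dimensional GD. So $g^2$ varies slowly from each step to the next, and we never compose two updates. Second, we compare the distance to the parabola with a tolerance that shrinks as the sharpness decreases. Their difference $V$ satisfies
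\[
V_{t+1}\le(1-3g_t^2)\,V_t
\]
at every step. This replaces the separate arguments for approaching the parabola from above, approaching it from below, staying near it, and refining the approximation near its tip.

Section~\ref{sec:prelim} sets up the coordinates and Section~\ref{sec:dyn} states the results. The complete proofs are in Appendix~\ref{app} and use no outside results.

\subsection{Related Works}

From \citet{zhu} we take the model, the coordinates $(a,b)$, the limiting ODE, and the idea of tracking the residual from its invariant parabola. They also derive a 2-step contraction of this residual. They use it only in a small window near the tip, which the trajectory must first be shown to reach.

The closest later work is \citet{gan1}, who studies objectives $\ell(xy)$ for which $3(\ell''')^2>\ell''\ell^{(4)}$ at a minimum of $\ell$. For the present model his formula for the final sharpness reads $2/\eta-\eta/2+O(\eta^{5/3})$. That theorem covers more losses than ours and has a finer error term. However, it requires $\eta(x_0^2+y_0^2)$ to exceed its critical value by a fixed constant, whereas \citet{zhu} allow a margin of order $\eta^{7/4}$, and it states no convergence time. Its proof constructs the branches of a period-two bifurcation diagram and follows the 2-step dynamics along them in three phases. We need no periodic orbits or bifurcation diagram.

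Other product losses are treated by \citet{ahn}, \citet{song} and \citet{wang}. \citet{kreisler} show that on scalar networks GD decreases the sharpness of the gradient flow solution, which corresponds to the monotonicity of our variable $u$. \citet{macdonald} and \citet{gan2} prove local convergence near more general manifolds of minima using normal forms and bifurcation theory.

Our choice of coordinates also has precedents. The reversal of the gradient on a period-two orbit underlies the 2-step analyses of \citet{chen} and \citet{gan1}. \citet{litman} works with the exact recursion between consecutive GD steps, and our identity~\eqref{eq:exact} is an explicit scalar recursion of this kind. \citet{damian} describe EoS by a planar system for amplitude and excess sharpness, which they identify as being of Lotka--Volterra type.

\section{Preliminaries and Notations}
\label{sec:prelim}

\subsection{Gradient Descent on Four Coupled Scalars}

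Run GD with step size $\eta$ on $\frac12(1-x_1x_2x_3x_4)^2$ from a point of the form $(x,y,x,y)$. The iterates keep this form. With a prime denoting the value after one step,
\begin{equation}\label{eq:gd}
x'=x-\eta g y,\qquad y'=y-\eta g x,\qquad\text{where}\quad d=xy,\quad g=d^3-d.
\end{equation}
This is also GD on $\frac14(1-x^2y^2)^2$. In the positive quadrant the global minima are the points with $d=1$. At such a point the Hessian of either objective has rank one, and the sharpness is $\lambda=2(x^2+y^2)$. Throughout, we write
\[
\kappa=\sqrt\eta,\qquad h=\eta^2=\kappa^4 .
\]

\subsection{EoS Minimum and Two Reparameterizations}

For $x>y>0$ let $c=\sqrt{x^2-y^2}$. Since $(x^2+y^2)^2=c^4+4d^2$, the pair $(c,d)$ determines $(x,y)$ continuously. The \emph{EoS minimum} $(\breve x,\breve y)$ is the minimum with sharpness exactly $2/\eta$. It has $d=1$ and $c=\breve c:=(\eta^{-2}-4)^{1/4}$. The theorem is stated in terms of the offsets from this point.

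\begin{definition}[Offset Coordinates; \citealp{zhu}]
Let $a=c-\breve c$ and $b=d-1$.
\end{definition}

The proof uses a different pair, which is defined for all $(x,y)\in\mathbb R^2$.

\begin{definition}[Excess Sharpness and Squared Amplitude]
Let $u=\eta(x^2-y^2-\breve c^{\,2})$ and $w=g^2$.
\end{definition}

Near the EoS minimum, $u\approx2\kappa a$ and $w\approx4b^2$.

\section{Dynamics of Gradient Descent in the New Coordinates}
\label{sec:dyn}

We first describe the dynamics informally and then state the results.

\subsection{Approximating the 1-Step Update}

The update of $b$ has the form $b'=-b-3b^2+\cdots$. The quadratic term is larger than the cubic term that stabilizes the oscillation, and it cancels only after a second step. At the stability threshold the update of $g$ has no such term, and Lemma~\ref{lem:step} gives
\[
u'\approx u-hw,\qquad w'\approx w+4w(u-w).
\]
Hence the residual $\xi=w-u-h/4$ satisfies $\xi'\approx(1-4w)\xi$. The line $\xi=0$ is, to leading order, the parabola $b^2=\frac12a\kappa+\frac1{16}\kappa^4$ of \citet{zhu}.

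The contraction of $\xi$ and the decrease of $u$ are both proportional to $w$. So $\xi$ shrinks by a constant factor whenever $u$ drops by $h$, however many steps that takes. If $u_0$ is much larger than $h$, the trajectory is essentially on the line by the time $u$ has halved. It stops where the line meets $w=0$, at $u=-h/4$, that is, $a\approx-\kappa^3/8$.

\subsection{Convergence on EoS}

\begin{theorem}[Sharpness Concentration]\label{thm:main}
Let $K$ be a sufficiently large absolute constant, and assume
\[
0<\kappa<\tfrac1{2000\sqrt2}K^{-1},\qquad 12\kappa^{5/2}<a_0<\tfrac14K^{-2}\kappa^{-1},\qquad 0<|b_0|<K^{-1}.
\]
For every $\eps\in(0,1)$ there is a time
\begin{equation}\label{eq:T}
T=O\!\left(\kappa^{-4}\log\frac1\kappa+\frac1{\kappa a_0}\log\frac1{|b_0|}+\kappa^{-4}\log\frac1\eps\right),
\end{equation}
with an absolute implied constant, such that the iterates of~\eqref{eq:gd} satisfy $|b_t|<\eps$ and $a_t\in(-\frac17\kappa^3,-\frac1{10}\kappa^3)$ for all $t>T$.
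\end{theorem}

The interval for $a_t$ lies inside the original one, $(-\frac53\kappa^3,-\frac1{10}\kappa^3)$. In terms of the weights we obtain the following.

\begin{corollary}[Sharpness Concentration in $(x,y)$]\label{cor:xy}
Under the hypotheses of Theorem~\ref{thm:main}, GD converges to a global minimum with sharpness $\lambda\in(\frac2\eta-\frac35\eta,\frac2\eta-\frac25\eta)$. These hypotheses hold whenever
\[
\eta<\tfrac{1}{8000000}K^{-2},\qquad 13\eta^{5/4}<x_0-\breve x<\tfrac15K^{-2}\eta^{-1/2},\qquad 0<|x_0y_0-1|<K^{-1}.
\]
\end{corollary}

We sketch the proof of the theorem. The error in $\xi'\approx(1-4w)\xi$ is a small multiple of $w(|\xi|+u+2h)$ (Lemma~\ref{lem:step}). This suggests the function $V=|\xi|-(u+2h)/100$, which satisfies $V'\le(1-3w)V$ with no error term (Lemma~\ref{lem:lyap}). Multiplying these inequalities traps $w$ between two linear functions of $u$ once $u\le u_0/2$ (Lemma~\ref{lem:trap}). The upper one keeps $u$ above $-0.28h$, because $w\ge0$. The lower one forces $u$ below $-0.21h$, and from then on $w$ decays geometrically.

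As in \citet{zhu}, adaptivity follows because the admissible regions for nearby step sizes overlap.

\begin{corollary}[Sharpness Adaptivity]\label{cor:adapt}
Let $0<\alpha<\frac1{2000\sqrt2}K^{-1}$, and suppose $\frac1{15}K^{-2}<\alpha x_0-1<\frac16K^{-2}$ and $0<|x_0y_0-1|<K^{-1}$. For each $\eta\in((1-\frac1{10}K^{-2})\alpha^2,\alpha^2)$, GD converges to a global minimum with sharpness in $(\frac2\eta-\frac35\eta,\frac2\eta-\frac25\eta)$.
\end{corollary}

\subsection{Comparison of Convergence Times}
\label{sec:rate}

The time bound printed in \citet{zhu} is
\[
O\!\left(K^{-2}\kappa^{-15/2}+\kappa^{-7/2}\log(1/|b_0|)+\log(1/\eps)\right).
\]
The first two terms of~\eqref{eq:T} are at most the first two terms here, since $\kappa^{-4}\log(1/\kappa)\le\kappa^{-11/2}\le K^{-2}\kappa^{-15/2}$ and $\kappa a_0>\kappa^{7/2}$. So Theorem~\ref{thm:main} gives the printed bound for all $\eps$ if the coefficient of $\log(1/\eps)$ may depend on the step size. It also gives the printed bound with absolute constants when $\log(1/\eps)\le K^{-2}\kappa^{-7/2}$. An absolute coefficient for all $\eps$ is impossible.

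\begin{proposition}[Optimality of the Rate]\label{prop:lower}
Each trajectory in Theorem~\ref{thm:main} has a constant $C>0$ such that $|b_t|\ge Ce^{-\kappa^4t}$ for all $t$. In particular, if $|b_t|<\eps$ for all $t>T$, then $T\ge\kappa^{-4}\log(C/\eps)-1$.
\end{proposition}

The discrepancy arises in the final convergence lemma of \citet{zhu}, where the contraction factor $1+a\kappa=1-\Theta(\kappa^4)$ is treated as an absolute constant. It does not affect their conclusion about the limiting sharpness.

\section{Discussion and Conclusion}

We derived sharpness concentration and adaptivity for the degree-4 model from one inequality that holds at every step. The role of depth is visible in a single place, the term proportional to $w$ in the identity~\eqref{eq:exact}. For the degree-2 objective $\frac12(1-xy)^2$, the derivative is linear in $d$ and this term is absent, in agreement with the explanation of \citet{zhu}.

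The lower bound on $a_0$ enters only through~\eqref{eq:init}, so the same proof works for $a_0\ge2\kappa^3\log(100\kappa^{-4})$. The argument remains local and says nothing about the chaotic trajectories seen far from the EoS minimum. It would be interesting to know whether a similar inequality holds when several directions oscillate at once.

\begin{thebibliography}{99}

\bibitem[Ahn et~al.(2023)]{ahn}
K.~Ahn, S.~Bubeck, S.~Chewi, Y.~T. Lee, F.~Suarez, and Y.~Zhang.
Learning threshold neurons via edge of stability. \emph{NeurIPS}, 2023. arXiv:2212.07469.

\bibitem[Chen and Bruna(2023)]{chen}
L.~Chen and J.~Bruna.
Beyond the edge of stability via two-step gradient updates. \emph{ICML}, 2023.

\bibitem[Cohen et~al.(2021)]{cohen}
J.~M. Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar.
Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021. arXiv:2103.00065.

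\bibitem[Damian et~al.(2023)]{damian}
A.~Damian, E.~Nichani, and J.~D. Lee.
Self-stabilization: The implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023. arXiv:2209.15594.

\bibitem[Gan(2026a)]{gan1}
E.~Gan.
Product-stability: Provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026.

\bibitem[Gan(2026b)]{gan2}
E.~Gan.
A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.

\bibitem[Kreisler et~al.(2023)]{kreisler}
I.~Kreisler, M.~Shpigel Nacson, D.~Soudry, and Y.~Carmon.
Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. \emph{ICML}, 2023. arXiv:2305.13064.

\bibitem[Litman(2026)]{litman}
E.~Litman.
The origin of edge of stability. arXiv:2604.20446, 2026.

\bibitem[MacDonald et~al.(2025)]{macdonald}
L.~E. MacDonald, H.~Min, L.~Palma, S.~Tarmoun, Z.~Xu, and R.~Vidal.
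Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506, 2025.

\bibitem[Song and Yun(2023)]{song}
M.~Song and C.~Yun.
Trajectory alignment: Understanding the edge of stability phenomenon via bifurcation theory. \emph{NeurIPS}, 2023. arXiv:2307.04204.

\bibitem[Wang et~al.(2023)]{wang}
Y.~Wang, Z.~Xu, T.~Zhao, and M.~Tao.
Good regularity creates large learning rate implicit biases: edge of stability, balancing, and catapult. arXiv:2310.17087, 2023.

\bibitem[Zhu et~al.(2023)]{zhu}
X.~Zhu, Z.~Wang, X.~Wang, M.~Zhou, and R.~Ge.
Understanding edge-of-stability training dynamics with a minimalist example. \emph{ICLR}, 2023. arXiv:2210.03294.

\end{thebibliography}

\appendix
\section{Complete Analysis of the Degree-4 Model}
\label{app}

We fix the region in Section~\ref{app:prelim}, compute one step in Section~\ref{app:step}, and prove the Lyapunov inequality in Section~\ref{app:lyap}. The theorem and its consequences follow in Section~\ref{app:main}.

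\subsection{Preliminaries}
\label{app:prelim}

Put $\delta=1/K$, so that $\kappa<\delta$ and $h<\delta^4$. The symbol $O(X)$ denotes a quantity whose absolute value is at most a numerical constant times $X$. These constants do not depend on $K$, which is chosen last. Define
\[
v=u+2h,\qquad \xi=w-u-\tfrac14h,\qquad V=|\xi|-\tfrac1{100}v,
\]
and the region
\[
\cR=\{(x,y):\ x>y>0,\quad d\ge\tfrac23,\quad w\le9\delta^2,\quad -h\le u\le\delta^2\}.
\]
Since $g=b\,d(d+1)$, on $\cR$ we have $|b|\le|g|\le3\delta$, and so $d=1+O(\delta)$. Both $\eta\breve c^{\,2}=\sqrt{1-4h}$ and $\eta c^2=u+\eta\breve c^{\,2}$ equal $1+O(\delta^2)$, and $u=\kappa a(\kappa c+\kappa\breve c)$. Thus on $\cR$,
\begin{equation}\label{eq:basic}
|b|\le\sqrt w\le3|b|,\qquad u=(2+O(\delta^2))\kappa a,\qquad \max\{|u|,h\}\le v\le3\delta^2 .
\end{equation}

\subsection{1-Step Dynamics of $u$ and $w$}
\label{app:step}

\begin{lemma}[One Step]\label{lem:step}
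On $\cR$,
\begin{align}
u'&=u-(1+O(\delta))\,hw,\label{eq:u}\\
w'&=w\,\bigl(1+4(u-w)+O(\delta)(v+w)\bigr).\label{eq:w}
\end{align}
In particular, $\frac12hw\le u-u'\le2hw$, and $w>0$ implies $w'>0$.
\end{lemma}

\begin{proof}
Let $s=\eta(x^2+y^2)$ and $\sigma=s-hdg$. From~\eqref{eq:gd},
\begin{equation}\label{eq:pm}
x'\pm y'=(1\mp\eta g)(x\pm y),\qquad d'=d-\sigma g.
\end{equation}
Hence $x'^2-y'^2=(1-hw)c^2$, so $u'=u-\eta c^2hw$. This is~\eqref{eq:u}.

Subtracting $1=h(\breve c^{\,4}+4)$ from $s^2=h(c^4+4d^2)$ gives
\[
s^2-1=u\,(\eta c^2+\eta\breve c^{\,2})+4h(d^2-1)=2u+O(\delta)v.
\]
Take the square root and use $|u|\le v\le3\delta^2$ and $hdg=O(\delta)v$ to get
\begin{equation}\label{eq:s}
s=1+u+O(\delta)v,\qquad \sigma=1+u+O(\delta)v.
\end{equation}

Expanding $g'=(d-\sigma g)^3-(d-\sigma g)$ gives
\[
g'=-g\,\bigl[\sigma(3d^2-1)-1-3\sigma^2dg+\sigma^3w\bigr].
\]
Since $dg=d^2(d^2-1)$ and $w/d^2=(d^2-1)^2$, we have $3d^2-1=2+3dg-3w/d^2$. Substituting yields the exact identity
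\begin{equation}\label{eq:exact}
g'=-g\,\Bigl[1+(2-3\sigma dg)(\sigma-1)-\bigl(3\sigma d^{-2}-\sigma^3\bigr)w\Bigr].
\end{equation}
The coefficients $2-3\sigma dg$ and $3\sigma d^{-2}-\sigma^3$ both equal $2+O(\delta)$. By~\eqref{eq:s}, the bracket is therefore $1+2(u-w)+O(\delta)(v+w)$. Squaring gives~\eqref{eq:w}, because $|u-w|\le v+w=O(\delta^2)$.
\end{proof}

\subsection{The Lyapunov Inequality}
\label{app:lyap}

\begin{lemma}[Lyapunov Inequality]\label{lem:lyap}
On $\cR$ we have $V'\le(1-3w)V$.
\end{lemma}

\begin{proof}
Subtracting~\eqref{eq:u} from~\eqref{eq:w} and using $h\le v$ gives
\[
\xi'=\xi+4w(u-w)+hw+O(\delta)w(v+w)=(1-4w)\xi+O(\delta)w(v+w).
\]
Since $w\le|\xi|+v$, the error is at most $w(|\xi|+v)/100$ for large $K$. As $4w<1$, it follows that
\[
|\xi'|\le(1-3w)|\xi|+\tfrac1{100}wv.
\]
Also $v'\ge v-2hw\ge(1-2w)v$. Therefore $|\xi'|-\frac1{100}v'\le(1-3w)(|\xi|-\frac1{100}v)$.
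\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
Under the hypotheses of Theorem~\ref{thm:main}, every iterate lies in $\cR$ and satisfies $w_t>0$ and $u_t>-0.28h$. Whenever $u_t\le u_0/2$,
\begin{equation}\label{eq:trap}
0.99\,u_t+0.22\,h\ \le\ w_t\ \le\ 1.01\,u_t+0.28\,h.
\end{equation}
\end{lemma}

\begin{proof}
The number $u_0=\kappa a_0(\kappa a_0+2\kappa\breve c)$ lies between $\kappa a_0$ and $3\kappa a_0<\delta^2$, and $0<|g_0|\le3|b_0|<3\delta$. So the initial point lies in $\cR$, with $w_0>0$ and $V_0\le1$. Since $\kappa a_0>12\kappa^{-1/2}h$ and $\kappa$ is small,
\begin{equation}\label{eq:init}
u_0\ge\kappa a_0\ge2h\log(100/h).
\end{equation}

Suppose that the iterates before time $t$ lie in $\cR$. For $j<t$, Lemma~\ref{lem:step} gives
\[
0\le1-3w_j\le e^{-3w_j}\le e^{-(u_j-u_{j+1})/h}.
\]
By Lemma~\ref{lem:lyap},
\[
V_t\le V_0\prod_{j<t}(1-3w_j)\le e^{-(u_0-u_t)/h}.
\]
If $u_t\le u_0/2$, the right side is at most $h/100$ by~\eqref{eq:init}. Then $|\xi_t|\le(u_t+3h)/100$, which is~\eqref{eq:trap}, and $w_t\ge0$ forces $u_t>-0.28h$. If $u_t>u_0/2$, this last bound is trivial.

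It remains to check the other conditions at time $t$. Lemma~\ref{lem:step} gives $u_t\le u_0\le\delta^2$ and $w_t>0$. Writing $w=w_{t-1}$, we get from~\eqref{eq:w} that
\[
w_t\le w\bigl(1+4\delta^2-4w+O(\delta^3)\bigr)\le w+w(9\delta^2-w)\le9\delta^2,
\]
since $w\le9\delta^2\le1$. Finally, \eqref{eq:pm} gives $x_t\pm y_t>0$ and $d_t=1+O(\delta)\ge\frac23$, so $x_t>y_t>0$. This closes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its Consequences}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:trap}, Lemma~\ref{lem:step} applies at every step. Thus $u_t$ decreases and stays above $-h\ge-u_0$. Summing $w_t\le2(u_t-u_{t+1})/h$, and taking logarithms in~\eqref{eq:w} with $v+w=O(\delta^2)$, we obtain
\begin{equation}\label{eq:log}
\sum_{t\ge0}w_t\le\frac{4u_0}h,\qquad \log\frac{w_{t+1}}{w_t}=4(u_t-w_t)+O(\delta)(v_t+w_t).
\end{equation}

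\emph{Time for $u$ to halve.} Suppose $u_t>u_0/2$ for all $t<n$. For these $t$ we have $v_t\le2u_t$ by~\eqref{eq:init}, so $\log(w_{t+1}/w_t)\ge2u_t-5w_t\ge u_0-5w_t$. Summing, and using $w_n\le1$ and $w_0\ge b_0^2$, gives
\[
nu_0\le2\log(1/|b_0|)+20u_0/h.
\]
Hence there is a time $T_1\le2(\kappa a_0)^{-1}\log(1/|b_0|)+20/h$ such that $u_t\le u_0/2$, and so~\eqref{eq:trap} holds, for all $t\ge T_1$.

\emph{Location of $a_t$.} Let $p_t=u_t+\frac29h$. For $t\ge T_1$, the lower bound in~\eqref{eq:trap} says that $w_t\ge0.99p_t$. Whatever the sign of $p_t$,
\[
p_{t+1}\le p_t-\tfrac12hw_t\le(1-0.495h)\,p_t .
\]
As $p_{T_1}\le1$, we get $p_t\le e^{-h(t-T_1)/3}\le h/100$ for all $t\ge T_2:=T_1+\lceil3h^{-1}\log(100/h)\rceil$. Together with Lemma~\ref{lem:trap}, this shows
\begin{equation}\label{eq:window}
-0.28h<u_t<-0.21h\qquad(t\ge T_2).
\end{equation}
Since $0.14<\frac17$ and $0.105>\frac1{10}$, \eqref{eq:basic} gives $a_t\in(-\frac17\kappa^3,-\frac1{10}\kappa^3)$ for these $t$.

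\emph{Decay of $b_t$.} For $t\ge T_2$ we have $v_t\le2h$, so \eqref{eq:log} and~\eqref{eq:window} give
\begin{equation}\label{eq:rate}
-2h-5w_t\ \le\ \log\frac{w_{t+1}}{w_t}\ \le\ -\frac h2 .
\end{equation}
Thus $b_t^2\le w_t\le e^{-h(t-T_2)/2}$, and $|b_t|<\eps$ for all $t>T:=T_2+4h^{-1}\log(1/\eps)$. Since $h=\kappa^4$, this $T$ satisfies~\eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Every $w_t$ is positive, and $\sum_tw_t<\infty$ by~\eqref{eq:log}. Summing the lower bound in~\eqref{eq:rate} therefore gives $\inf_t w_te^{2ht}>0$. The claim follows from $|b_t|\ge\sqrt{w_t}/3$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:xy} and~\ref{cor:adapt}]
Under the hypotheses of Theorem~\ref{thm:main}, $u_t$ is monotone and bounded and $d_t\to1$. So $(x_t,y_t)$ converges to a global minimum in $\cR$. By~\eqref{eq:s} and~\eqref{eq:window}, its sharpness is
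\[
\lambda=\frac{2s_\infty}\eta=\frac2\eta+\frac{2u_\infty}\eta+O(\delta)\eta,\qquad\text{where}\quad -0.56\eta\le\frac{2u_\infty}\eta\le-0.42\eta .
\]
This lies in the stated interval for large $K$.

It remains to check the condition on $a_0$ in each corollary. If $x\ge1/(2\kappa)$ and $0<d\le2$, then $0<y\le4\kappa<x$ and $x-c=y^2/(x+c)=O(\kappa^3)$. This applies to the EoS minimum and to the initial points of both corollaries. Since $\breve c=\kappa^{-1}+O(\kappa^3)$,
\[
a_0=x_0-\breve x+O(\kappa^3)=x_0-\kappa^{-1}+O(\kappa^3).
\]
In Corollary~\ref{cor:xy}, the first expression lies in $(12\kappa^{5/2},\frac14\delta^2\kappa^{-1})$ for large $K$. In Corollary~\ref{cor:adapt},
\[
1+\tfrac16\delta^2>\kappa x_0>\bigl(1-\tfrac1{10}\delta^2\bigr)^{1/2}\bigl(1+\tfrac1{15}\delta^2\bigr)=1+\tfrac1{60}\delta^2+O(\delta^4),
\]
so the second expression gives $\frac14\delta^2>\kappa a_0>\frac1{100}\delta^2>12\kappa^{7/2}$.
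\end{proof}

\end{document}
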